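\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cells}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sorted Determinants:\\ Sub-Cubic Evaluation of Mean-Field Ground States Without a Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $O(N^3)$ cost of a Slater determinant is a main obstacle to quantum Monte Carlo with many electrons. We show that it can be avoided for ground states of local one-electron Hamiltonians $-\frac12\nabla^2+V$ in three dimensions, metals included. We assume that $V$ is bounded in $L^2$ on unit cubes, which allows Coulomb singularities, that the Fermi level is bounded, and that the system occupies $O(N)$ unit cubes. For every $\ep>0$ we construct a continuous, exactly antisymmetric wavefunction whose total mean-field energy is within $\ep$ of the minimum. After a one-time preprocessing, its value, gradient and Laplacian take $\Ot(N^{2\omega/3})$ exact arithmetic operations and $\Ot(N)$ evaluations of one-electron basis functions. Here $\omega$ is the exponent of the matrix multiplication used, and $\Ot$ hides powers of $\log(N/\ep)$. The cost is $\Ot(N^2)$ with ordinary multiplication and $\Ot(N^{1.59})$ with fast multiplication, which is less than the number of entries of the Slater matrix. The same bound covers a Metropolis sweep over all electrons. No spectral gap, periodicity or localization of orbitals is assumed.
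\end{abstract}

\section{Introduction}
\subsection{Overview}
The standard trial state of quantum Monte Carlo (QMC) is a Jastrow factor times the ground state of a mean-field Hamiltonian \cite{foulkes}. The second factor is an $N\times N$ determinant. Evaluating it takes $O(N^3)$ operations, and so does updating it through one move of every electron. In insulators the orbitals can be localized and the matrix becomes nearly sparse \cite{williamson,ahuja}. In metals the density matrix decays only algebraically, and exponentially localized orbitals are not available.

Richter-Powell, Thiede, Aspuru-Guzik and Duvenaud \cite{sortlet} proposed to obtain antisymmetry from sorting. Their sortlet ansatz costs $O(N^2\log N)$, but was less accurate than determinants in their experiments. They asked for a continuous representation of ground states that is universal and can be evaluated in sub-cubic time.

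Later work writes arbitrary antisymmetric functions, exactly or approximately, in terms of cheap antisymmetric factors and general auxiliary functions \cite{ye,dym,fu,carleo}. Those theorems give no polynomial bound on the cost of the auxiliary functions, which are defined from the target. They therefore do not show that a particular ground state, even that of free electrons, can be evaluated in sub-cubic time.

\subsection{Our Contribution}
We answer the question of \cite{sortlet} for local mean-field Hamiltonians, counting the cost of every many-electron computation. Our ansatz, the \emph{sorted determinant}, is evaluated by sorting the electrons into unit cells and then merging small matrices along a tree of cells.

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $h=-\frac12\nabla^2+V$ on a region $\Lambda$ covered by $M$ unit cells. The region is a bounded open subset of $\R^3$ with Dirichlet conditions, or a cubic torus. Section~\ref{sec:setting} gives the details and the cost model.

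\begin{theorem}\label{thm:main}
Fix $B$. Suppose that $V$ is real and that
\begin{equation}
\|V\|_{L^2(\Lambda\cap c)}\le B\ \text{ for every cell }c,\qquad \lambda_N\le B. \tag{A}\label{eq:A}
\end{equation}
For every $\ep\in(0,1)$ there is a nonzero, real, continuous, antisymmetric function $\Psi$ on $\Lambda^N$ with
\begin{equation}\label{eq:energy}
\frac{\langle\Psi|\sum_j h_j|\Psi\rangle}{\langle\Psi|\Psi\rangle}\le\lambda_1+\dots+\lambda_N+\ep
\end{equation}
and the following property. After a one-time preprocessing, each task below takes $\Ot(M^{2\omega/3})$ operations and $\Ot(N)$ evaluations of fixed one-electron basis functions or their derivatives.
\begin{enumerate}[label=(\alph*),nosep]
\item Compute $\Psi(r)$, with its sign, at any $r\in\Lambda^N$.
\item Compute $\nabla\Psi/\Psi$ and $\nabla^2\Psi/\Psi$ at any $r$ where $\Psi(r)\ne0$ and the basis functions are twice differentiable.
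\item Compute all $N$ wavefunction ratios of a Metropolis sweep, updating after each accepted move.
\item Draw an exact independent sample from the density proportional to $\Psi^2$, given $M$ calls to a sampler for determinantal processes of rank $\Ot(1)$ inside a single cell.
\end{enumerate}
\end{theorem}

At fixed density $M=O(N)$. A sweep and a local energy for $\Psi$ times a pair Jastrow factor then cost $\Ot(N^2)$ with ordinary linear algebra. Up to logarithms, this is the budget of one evaluation of the sortlet ansatz.

The error $\ep$ is in the total energy and enters the cost only through its logarithm. Consequently a level spacing $\lambda_{N+1}-\lambda_N\ge M^{-O(1)}$ is enough to approximate the ground state itself in $H^1$ at the same cost. This covers every closed-shell Fermi sea at fixed density (Corollary~\ref{cor:sea}). We do not claim to represent exact ground states of interacting Hamiltonians.

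\subsection{Why should this determinant be cheap?}
The occupied orbitals may extend over the whole system, but the equations that define them are local. We show that, up to a small error, the occupied subspace is the set of outputs of a chain of $O(\log^2(M/\ep))$ sparse linear systems. We leave this chain unsolved and append one sparse row for each electron. The determinant of the resulting matrix is proportional to the Slater determinant of the outputs. The matrix couples only nearby cells, so elimination can be arranged to meet dense blocks whose size is that of a surface, $\Ot(M^{2/3})$.

\section{The Variational Setting}\label{sec:setting}
\subsection{The One-Electron Hamiltonian}
A \emph{cell} is a cube $z+[0,1)^3$ with $z\in\Z^3$. The distance between two cells is the sup-norm distance between their corners $z$. The region $\Lambda$ is either a bounded open subset of $\R^3$, or the torus $(\R/L\Z)^3$ with an integer $L\ge6$ and periodic distances. Let $\cells$ be the set of cells within distance $1$ of a cell that meets $\Lambda$, and let $M=|\cells|$. We treat one spin species. For two species, take a product of two wavefunctions.

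The operator $h$ is defined by its quadratic form on $H^1_0(\Lambda)$, which means $H^1(\Lambda)$ on the torus. Assumption \eqref{eq:A} allows a bounded potential plus, in each cell, a bounded number of Coulomb singularities of bounded charge. Throughout, $C$ denotes constants that depend only on $B$.

Extend $V$ and $u\in H_0^1(\Lambda)$ by zero. On each cell, the H\"older and Sobolev inequalities give
\[
\int_c|V|u^2\le B\|u\|_{L^4(c)}^2\le\tfrac14\|\nabla u\|^2_{L^2(c)}+C\|u\|^2_{L^2(c)}.
\]
Adding a constant to $V$ does not affect \eqref{eq:energy}. We may therefore assume that $\|u\|_h^2=\langle u|h|u\rangle$ satisfies
\begin{equation}\label{eq:form}
\tfrac14\|\nabla u\|^2+\|u\|^2\le\|u\|_h^2\le C\|u\|_{H^1}^2,\qquad 1\le\lambda_1\le\lambda_N\le E,
\end{equation}
where $E$ depends only on $B$. Let $W$ be the span of the first $N$ eigenfunctions.

We have $N\le CM$. Indeed, cut each cell into cubes of side $1/k$. A function with mean zero on all of them has $\|\nabla u\|^2\ge\pi^2k^2\|u\|^2$. For a large constant $k$ no nonzero element of $W$ has this property, so $N\le k^3M$.

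We also recall the energy of a Slater determinant. If $\psi_1,\dots,\psi_N$ are linearly independent, the Rayleigh quotient of $\det[\psi_a(r_j)]$ for $\sum_jh_j$ is
\begin{equation}\label{eq:trace}
\tr\big([\langle\psi_a|\psi_b\rangle]^{-1}[\langle\psi_a|h|\psi_b\rangle]\big).
\end{equation}

\subsection{What We Count}
We count exact real arithmetic operations and comparisons, and allow the integer part of a coordinate to be read off. Let $\omega\in(2,3]$ be any number such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. One may take $\omega=3$ or $\omega=2.372$ \cite{omega}. Gaussian elimination with pivoting and rank detection then also costs $O(k^\omega)$ \cite{imh}. The notation $\Ot$ hides a fixed power of $\ell=\log(M/\ep)$ and constants depending on $B$ and $\omega$.

A \emph{Metropolis sweep} starts at a configuration with $\Psi\ne0$ and draws a shift $s\in[0,1)^3$. It visits the cubes $c+s$ in a fixed order, and proposes for each electron one move inside its own cube. No electron changes cube during a sweep, so the order of the moves is constant and the usual acceptance rule preserves the target density. Redrawing $s$ between sweeps lets electrons travel.

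\section{The Sorted Determinant Ansatz}
\subsection{Definition}
Call a matrix \emph{local of width $w$} if
\begin{itemize}[nosep]
\item each row and each column is owned by a cell of $\cells$, and each cell owns at most $w$ columns;
\item an entry vanishes unless the owners of its row and its column are within distance $2$.
\end{itemize}
A \emph{sorted determinant} of width $w$ is a function
\begin{equation}\label{eq:ansatz}
\Psi(r)=\det T(r),\qquad T(r)=\begin{pmatrix}D\\ f(r_1)\\ \vdots\\ f(r_N)\end{pmatrix},
\end{equation}
where
\begin{itemize}[nosep]
\item $D$ is a fixed local matrix of width $w$, with full row rank and $N$ more columns than rows;
\item $f(x)$ is a row of continuous, square-integrable functions on $\Lambda$, the \emph{basis functions}. It is supported on the columns owned by cells within distance $1$ of the cell of $x$.
\end{itemize}
Once each electron's row is assigned to the cell containing that electron, $T(r)$ is local.

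\paragraph{Complexity:} Filling in $T(r)$ takes $O(wN)$ evaluations of basis functions and one sort. We show next that its determinant takes $\Ot(w^\omega M^{2\omega/3})$ operations. Section~\ref{sec:ground} shows that $w=O(\ell^5)$ suffices for \eqref{eq:energy}.

\subsection{Properties of the Sorted Determinant}
\begin{proposition}\label{prop:slater}
Let $v_1,\dots,v_N$ be a basis of $\ker D$, and let $\psi_a(x)=f(x)v_a$. Then $\Psi$ is a nonzero constant times $\det[\psi_a(r_j)]$. In particular, it is continuous and antisymmetric.
\end{proposition}
\begin{proof}
Let $D^+$ be a right inverse of $D$. The fixed square matrix $(D^+,v_1,\dots,v_N)$ is invertible, and
\[
T(r)\,(D^+,v_1,\dots,v_N)=\begin{pmatrix}I&0\\ *&[\psi_a(r_j)]\end{pmatrix}.\qedhere
\]
\end{proof}

Sorting only decides the order in which the determinant is computed. It therefore forces no zeros where that order changes, whereas a sortlet vanishes at every tie.

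The order comes from a tree. Join two cells by an edge when they are within distance $4$. For $X\subseteq\cells$, let $\partial(X)$ be the number of edges between $X$ and $X^c=\cells\setminus X$.

\begin{lemma}\label{lem:tree}
The set $\cells$ can be split recursively in two, down to single cells, so that the sets $X$ of the resulting binary tree satisfy $\sum_X(1+\partial(X))^\omega=\Ot(M^{2\omega/3})$.
\end{lemma}

The proof is in Appendix~\ref{apx:tree}. Part (i) of the next proposition is a form of nested dissection \cite{george,lrt,alon}. We prove it here because a cell may own different numbers of rows and columns, and because part (ii) uses the same argument.

\begin{proposition}\label{prop:elim}
Let $T$ be a square local matrix of width $w$. Each of the following takes $\Ot(w^\omega M^{2\omega/3})$ operations.
\begin{enumerate}[label=(\roman*),nosep]
\item Compute $\det T$.
\item If $T$ is invertible, visit the cells in the leaf order of the tree, and produce at each cell $c$ a matrix $Y$ with $O(w)$ rows and columns that has the following property. Replacing the rows $R$ owned by $c$ with equally many local rows $R'$ multiplies the determinant of the current matrix by
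\begin{equation}\label{eq:ratio}
\det\begin{pmatrix}R'\\Y\end{pmatrix}\Big/\det\begin{pmatrix}R\\Y\end{pmatrix}.
\end{equation}
Here only the columns within distance $2$ of $c$ are kept. Before leaving $c$, one may carry out any such replacement that keeps the matrix invertible.
\end{enumerate}
\end{proposition}
\begin{proof}
Say that $X\subseteq\cells$ \emph{reaches} a column if its owner is within distance $2$ of a cell of $X$. Such a column is \emph{shared} if $X^c$ also reaches it, and \emph{private} to $X$ otherwise. A shared column lies within distance $2$ of both ends of an edge leaving $X$. Hence there are at most $125w\,\partial(X)$ shared columns.

To \emph{reduce} $X$ is to bring its rows, by exchanges and by adding multiples of one to another, into the form
\begin{equation}\label{eq:reduced}
\begin{pmatrix}U_X&*\\0&Y_X\end{pmatrix}.
\end{equation}
The two column blocks are the private and the shared columns, and $U_X$ is square, upper triangular and invertible. Rows outside $X$ vanish on the private columns. So if reduction is impossible, those columns of $T$ are dependent and $\det T=0$. If $Y_X$ has more rows than columns, the rows of $T$ are dependent and again $\det T=0$. In all other cases both dimensions of $Y_X$ are $O(w\,\partial(X))$.

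A cell that owns more than $125w$ rows also forces $\det T=0$. Otherwise a single cell is reduced in $O(w^\omega)$ operations.

Suppose that disjoint sets $X$ and $X'$ have been reduced. A column private to $X\cup X'$ is private to $X$, private to $X'$, or reached by both. Stack $Y_X$ and $Y_{X'}$, padding with zeros, and eliminate the columns of the third kind. The rows of each set vanish on the private columns of the other, so the old and new pivot rows together form an upper triangular block. This \emph{merge} reduces $X\cup X'$ or shows that $\det T=0$. It reads only $Y_X$ and $Y_{X'}$, and costs
\[
O\big(w^\omega(1+\partial(X)+\partial(X'))^\omega\big).
\]

For (i), merge from the leaves to the root. At the root every column is private. Thus $\det T$ is the product of all pivots, times the signs of the accumulated row and column permutations. Lemma~\ref{lem:tree} bounds the cost.

For (ii), first store $Y_X$ for every set of the tree. Then traverse the tree, entering each set $X$ with $Y_{X^c}$ in hand. At the root this matrix is empty. If $X$ has children $X_1,X_2$, do the following.
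\begin{enumerate}[nosep]
\item Merge $Y_{X^c}$ with $Y_{X_2}$ to get $Y_{X_1^c}$. Visit $X_1$, which returns an updated $Y_{X_1}$.
\item Merge $Y_{X^c}$ with the updated $Y_{X_1}$ to get $Y_{X_2^c}$. Visit $X_2$.
\item Merge the updated $Y_{X_1}$ and $Y_{X_2}$, and return the result.
\end{enumerate}
All merges succeed because the current matrix is invertible. Since $\partial(X^c)=\partial(X)$, Lemma~\ref{lem:tree} again bounds the cost.

At a leaf $X=\{c\}$, let $Y$ be $Y_{X^c}$ padded with zeros on the private columns of $c$. The rows of $c$ vanish on the private columns of $X^c$, so \eqref{eq:reduced} gives
\[
\det T=\pm\det U_{X^c}\,\det\begin{pmatrix}R\\Y\end{pmatrix}.
\]
The reduction of $X^c$ does not involve $R$, which proves \eqref{eq:ratio}. After any replacement, reduce $c$ again and return the result.
\end{proof}

\begin{proposition}\label{prop:tasks}
For a nonzero sorted determinant of width $\Ot(1)$, tasks (a)--(d) have the costs stated in Theorem~\ref{thm:main}.
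\end{proposition}
\begin{proof}
For (a), sort the electrons by cell and apply Proposition~\ref{prop:elim}(i).

For (b), note that $r_j$ appears in one row of $T(r)$ only, and that the determinant is linear in that row. A derivative in $r_j$ is therefore obtained by replacing $f(r_j)$ with the same derivative of $f$. The gradient and Laplacian thus require $4N$ ratios \eqref{eq:ratio}. Each costs $O(w^\omega)$ during one traversal.

For (c), let $c$ own the rows of the electrons in $c+s$. Each point of $c+s$ lies in a cell within distance $1$ of $c$. So $c\in\cells$ whenever $c+s$ meets $\Lambda$, and these rows stay local under every proposed move. Formula \eqref{eq:ratio} gives the ratios. An accepted move has a nonzero ratio and so keeps the matrix invertible.

Task (d) is treated in Appendix~\ref{apx:sample}.
\end{proof}

\section{Ground States as Sorted Determinants}\label{sec:ground}
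It remains to find a sorted determinant of width $O(\ell^5)$ that satisfies \eqref{eq:energy}. Put $\eta=c_0\ep/M$, where $c_0>0$ is a sufficiently small constant depending on $B$.

\subsection{A small local basis}
Fix $\chi\in C_c^\infty((-1,2)^3)$ whose integer translates sum to $1$. For the cell $c$ with corner $z$, put $\chi_c=\chi(\cdot-z)$ and $c^*=z+(-2,3)^3$. Let $h_c$ be $-\frac12\nabla^2+V$ on $\Lambda\cap c^*$ with Dirichlet conditions, and choose a real orthonormal eigenbasis of it.

Given an integer $m\ge\max(E,2)$, let $b=(b_1,\dots,b_n)$ list the functions $\chi_c\varphi$, where $c\in\cells$ and $\varphi$ is an element of this eigenbasis with eigenvalue at most $(em)^2$. The cell $c$ owns $\chi_c\varphi$. These functions need not be linearly independent. Since $V$ is locally square integrable, elliptic regularity makes them continuous and locally $H^2$ in $\Lambda$. They are smooth wherever $V$ is.

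\begin{lemma}\label{lem:basis}
Each cell owns at most $Cm^3$ of the functions $b_i$. There is a linear map $\Theta:W\to\R^n$ such that
\[
|\Theta\psi|\le C\|\psi\|,\qquad \|\psi-b\,\Theta\psi\|_h\le CMme^{-m}\|\psi\|\qquad(\psi\in W).
\]
\end{lemma}

We defer the proof to Appendix~\ref{apx:basis}. Choose $m=O(\ell)$ so that the last bound is at most $\eta\|\psi\|$. Define
\[
S=[\langle b_i|b_j\rangle],\qquad K=[\langle b_i|h|b_j\rangle],\qquad \Gamma=\|K\|+2 .
\]
Both matrices are local of width $O(\ell^3)$. By \eqref{eq:form}, $0\preceq S\preceq K$ and $\Gamma\le\tr K+2\le Cnm^2$.

\subsection{Opening a gap}
For $t\in[\eta,2\eta]^n$, put
\[
K_t=K+\diag(t),\qquad Z=K_t^{-1/2}SK_t^{-1/2}.
\]
Then $K_t$ is local and $\eta I\preceq K_t\preceq\Gamma I$. Let $1\ge\nu_1\ge\dots\ge\nu_n\ge0$ be the eigenvalues of $Z$, and set $\nu_{n+1}=0$.

We use Minami's estimate \cite{minami} in its form for an arbitrary background matrix \cite{graf,cgk}. Let $A$ be a real symmetric $n\times n$ matrix, and let the $t_i$ be independent and uniform on an interval of length $\eta$. Then, for any fixed interval of length $\zeta$,
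\begin{equation}\label{eq:minami}
\Pr\big[A+\diag(t)\text{ has at least two eigenvalues in the interval}\big]\le(\pi n\zeta/\eta)^2.
\end{equation}

\begin{proposition}\label{prop:gap}
For every $t\in[\eta,2\eta]^n$ and every $a\le N$ we have $1/\nu_a\le\lambda_a+C\eta$. For uniformly random $t$, with probability at least $1/2$,
\[
\nu_N-\nu_{N+1}\ge\gamma:=\frac12\Big(\frac{\eta}{8\pi En\Gamma}\Big)^2 .
\]
\end{proposition}
\begin{proof}
Let $\psi$ be a unit vector in the span of the first $a$ eigenfunctions, and let $v=\Theta\psi$. Lemma~\ref{lem:basis} and \eqref{eq:form} give
\[
v^TK_tv\le(\sqrt{\lambda_a}+\eta)^2+C\eta,\qquad v^TSv\ge(1-\eta)^2 .
\]
In particular $\Theta$ is injective, so $n\ge N$. The first claim follows from the min--max principle. It also gives $\nu_N\ge1/(2E)$ when $c_0$ is small.

Suppose that $\nu_N-\nu_{N+1}<\gamma$. Since $\gamma\le1/(4E)$, this forces $N<n$. Let $x$ be the largest multiple of $\gamma$ not exceeding $\nu_N$. Then $x\in[1/(4E),1]$, and both $\nu_N$ and $\nu_{N+1}$ are within $\gamma$ of $x$. For $y$ in the span of the two corresponding eigenvectors and $v=K_t^{-1/2}y$,
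\[
|(K_t-S/x)v|=|K_t^{1/2}(I-Z/x)y|\le4E\gamma\,\Gamma^{1/2}|y|\le4E\gamma\Gamma|v|.
\]
These vectors $v$ form a plane. Hence $(K-S/x)+\diag(t)$ has at least two eigenvalues in $[-4E\gamma\Gamma,4E\gamma\Gamma]$. There are at most $1/\gamma$ possible values of $x$. By \eqref{eq:minami} and a union bound, the probability of this event is at most $\gamma(8\pi En\Gamma/\eta)^2=1/2$.
\end{proof}

Fix a $t$ with $\nu_N-\nu_{N+1}\ge\gamma$. This gap is tiny, but only $\log(1/\gamma)=O(\ell)$ will enter the width.

\subsection{A chain of sparse equations}
Let $\mu=(\nu_N+\nu_{N+1})/2$. Every eigenvalue $\nu$ of $Z$ satisfies $\gamma/2\le|\nu-\mu|\le1$. Choose $\alpha\in[\gamma/4,\gamma/2]$ so that none of the numbers
\[
\mu+2^k\alpha,\qquad 0\le k\le\lceil\log_2(4/\gamma)\rceil,
\]
is an eigenvalue. Let $a_1,\dots,a_\tau$ list these values $2^k\alpha$, each repeated $q$ times, where $q=O(\ell)$ is chosen so that
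\begin{equation}\label{eq:q}
9^{-q}\sqrt{\Gamma nN/\eta}\le\eta .
\end{equation}
Thus $\tau=O(\ell^2)$. Consider the rational function
\[
\varrho(x)=\prod_{l=1}^\tau\frac{x-\mu+a_l}{x-\mu-a_l}.
\]
Each factor has modulus at least $1$ for $x>\mu$ and at most $1$ for $x<\mu$. When $a_l\le|x-\mu|\le2a_l$, these bounds improve to $3$ and $1/3$. Every eigenvalue is in this range for at least $q$ indices $l$. Therefore
\begin{equation}\label{eq:filter}
|\varrho(\nu_a)|\ge3^q\quad(a\le N),\qquad|\varrho(\nu_a)|\le3^{-q}\quad(N<a\le n).
\end{equation}

Next we choose $N$ starting vectors. Let the columns of $U$ be orthonormal eigenvectors of $Z$ for $\nu_1,\dots,\nu_N$, and let $U'$ hold the remaining ones. Put $F=K_t^{1/2}U$. Choose a set $\mathcal I$ of $N$ rows that maximizes $|\det F_{\mathcal I}|$. By Cramer's rule, all entries of $FF_{\mathcal I}^{-1}$ have modulus at most $1$. For $y\in\R^N$ it follows that $\sqrt\eta\,|y|\le|Fy|\le\sqrt{nN}\,|F_{\mathcal I}y|$, and so
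\begin{equation}\label{eq:maxvol}
\|F_{\mathcal I}^{-1}\|\le\sqrt{nN/\eta}.
\end{equation}

We can now write down the ansatz. Its columns correspond to the entries of $v=(v^0,\dots,v^\tau)\in(\R^n)^{\tau+1}$. The rows of $D$ are the equations
\begin{equation}\label{eq:chain}
\boxed{\;v^0_i=0\quad(i\notin\mathcal I),\qquad
\big(S-(\mu+a_l)K_t\big)v^l=\big(S-(\mu-a_l)K_t\big)v^{l-1}\quad(1\le l\le\tau),\;}
\end{equation}
and the row $f$ is given by $f(x)v=b(x)v^\tau$. In every block, the $i$th row and column are owned by the owner of $b_i$.

\begin{proposition}\label{prop:ground}
These choices define a nonzero sorted determinant of width $O(\ell^5)$ that satisfies \eqref{eq:energy}.
\end{proposition}
\begin{proof}
The matrix $D$ is local of width $O(\tau\ell^3)=O(\ell^5)$, and it has $N$ more columns than rows. For every real $x$,
\[
S-xK_t=K_t^{1/2}(Z-x)K_t^{1/2}.
\]
So the matrix multiplying $v^l$ in \eqref{eq:chain} is invertible. A solution is thus determined by the $N$ free entries of $v^0$, and $D$ has full row rank. Let $I_{\mathcal I}$ consist of the columns of the identity indexed by $\mathcal I$. As $v$ ranges over $\ker D$, its last block $v^\tau$ ranges over the column space of
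\[
K_t^{-1/2}\varrho(Z)K_t^{1/2}I_{\mathcal I}.
\]

Write $\varrho(Z)=U\varrho_1U^T+U'\varrho_2U'^T$ with diagonal $\varrho_1,\varrho_2$. Since $U^TK_t^{1/2}I_{\mathcal I}=F_{\mathcal I}^T$ is invertible, this column space is also that of
\[
A=K_t^{-1/2}(U+U'G),\qquad G=\varrho_2\,U'^TK_t^{1/2}I_{\mathcal I}\,F_{\mathcal I}^{-T}\varrho_1^{-1}.
\]
Equations \eqref{eq:q}, \eqref{eq:filter} and \eqref{eq:maxvol} give $\|G\|\le\eta$. Consequently
\begin{align*}
A^TSA&=U^TZU+G^TU'^TZU'G\succeq\diag(\nu_1,\dots,\nu_N)\succ0,\\
A^TKA&\preceq A^TK_tA=I+G^TG\preceq(1+\eta^2)I .
\end{align*}
The first line shows that the $N$ entries of $b(x)A$ are linearly independent orbitals. By Proposition~\ref{prop:slater}, $\Psi$ is a nonzero multiple of their Slater determinant. By \eqref{eq:trace} and Proposition~\ref{prop:gap}, its energy is at most
\[
(1+\eta^2)\sum_{a\le N}\frac1{\nu_a}\le\sum_{a\le N}\lambda_a+CN\eta .
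\]
Since $N\le CM$, the last term is at most $\ep$ when $c_0$ is small.
\end{proof}

Propositions~\ref{prop:tasks} and~\ref{prop:ground} together prove Theorem~\ref{thm:main}.

\paragraph{Remark: What if the ground state is degenerate?}
Then $\diag(t)$ selects one state of nearly minimal energy. We do not claim that every member of a degenerate ground space is cheap to evaluate.

\subsection{Jastrow factors and the Fermi sea}
In QMC the determinant is multiplied by a factor $e^J$ whose range can be exponential in $N$. Such a factor could in principle magnify a small error. The next proposition rules this out when each electron has a limited effect on $J$.

\begin{proposition}\label{prop:jastrow}
Assume \eqref{eq:A} and $g=\lambda_{N+1}-\lambda_N>0$, and let $\Psi_0$ be the antisymmetric ground state of $\sum_jh_j$. Let $\kappa\ge0$ and $\delta\in(0,1)$. There is a sorted determinant $\Psi$ of width
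\[
O\Big(\big(\kappa+\log(M(1+g^{-1})/\delta)\big)^5\Big)
\]
such that
\[
\|e^J(\Psi-\Psi_0)\|_{H^1}\le\delta\,\|e^J\Psi_0\|_{L^2}
\]
for every real symmetric $C^1$ function $J$ with these two properties: moving one electron anywhere changes $J$ by at most $\kappa$, and $|\nabla_jJ|\le e^\kappa$ for all $j$.
\end{proposition}

The proof is in Appendix~\ref{apx:jastrow}. By Hardy's inequality, the $H^1$ norm also controls the interacting Coulomb energy. The hypothesis holds with $\kappa=O(1)$ when $J$ is a sum of one term per cell, each depending only on the electrons within a fixed distance of that cell, with uniformly bounded values and one-electron gradients.

\begin{corollary}\label{cor:sea}
Fix $k_F>0$. On the torus of side $L$, let $\Psi_0$ be the normalized Slater determinant of the $N$ plane waves with $|k|\le k_F$, with its phase chosen to make it real. For every $\delta\in(0,1)$ there is a smooth antisymmetric $\Psi$ with $\|\Psi-\Psi_0\|_{H^1}\le\delta$ for which tasks (a)--(c) take $N^{2\omega/3}\log^{O(1)}(3N/\delta)$ operations, up to a constant depending on $k_F$ and $\omega$. Here sines and exponentials count as single operations.
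\end{corollary}
\begin{proof}
The one-electron energies are integer multiples of $2\pi^2/L^2$, and the shell is closed, so $g\ge2\pi^2/L^2$. Also $M=L^3=O(N)$. Apply Proposition~\ref{prop:jastrow} with $J=0$, and then Proposition~\ref{prop:tasks}. The eigenfunctions of $h_c$ can be taken to be products of three sines, and $\chi$ can be built piecewise from exponentials.
\end{proof}

\section{Comparison with Other Constructions}
\subsection{Sortlets and pairwise products}
The exact representation of Ye et al.\ \cite{ye} has the form $\sum_kf_kg_k$, where the antisymmetric factors $f_k$ cost $\Ot(N^2)$ in total. Its symmetric factors are $g_k=f_k\Psi_0$, so computing them by this formula requires the target $\Psi_0$. Carleo and Rossi \cite{carleo} need only one or two fixed Vandermonde factors in Sobolev norms, and leave approximation rates in $N$ open. These results cover far more functions than Theorem~\ref{thm:main}. What Theorem~\ref{thm:main} adds is a bound on the full cost for the states that it covers.

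A learned backbone can still be used. For any continuous permutation-equivariant map $q:\Lambda^N\to\Lambda^N$, the backflow state $\Psi(q(r))$ is continuous and antisymmetric. Its value costs one evaluation of $q$ and one use of task (a).

\subsection{Other fast determinants}
Applying fast multiplication directly to the Slater matrix costs $O(N^\omega)$. For $M=O(N)$, Theorem~\ref{thm:main} multiplies this exponent by $2/3$, whichever multiplication algorithm is used.

Plane waves have additional structure. The Fermi-sea matrix has displacement rank $O(N^{2/3})$, for which structured linear solvers cost $\Ot(N^{(2\omega+1)/3})$ \cite{bjs}. Wiedemann's method \cite{wiedemann} costs $\Ot(N^2)$ exact operations given a near-linear matrix--vector product. Both exponents exceed $2\omega/3$ when $\omega<3$.

\subsection{What is not proved}
The potential must be local, so Hartree--Fock exchange is not covered. Neither are the unrestricted dense orbital matrices of current neural wavefunctions. A pair Jastrow factor can have $\kappa$ of order $N$. In that case $e^J\Psi$ is still a valid and cheap trial state, but Proposition~\ref{prop:jastrow} gives no useful comparison with $e^J\Psi_0$.

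The preprocessing solves $M$ eigenproblems on regions of bounded size and then chooses $t$, $\mu$ and $\mathcal I$ from the dense eigenproblem for $Z$. We claim no sub-cubic bound for it. Rounding errors are not analysed. Finally, the logarithmic factors are large, and we have run no experiments to find the system size at which the method becomes useful.

\section{Related Work}
The closest work in aim is that of Williamson, Hood and Grossman \cite{williamson}, who use localized orbitals to fill the Slater matrix cheaply, and of Ahuja et al.\ \cite{ahuja}, who report near-quadratic sweeps for model insulators using iterative solvers. The closest in method is pole expansion with selected inversion \cite{lin09,pexsi}. It combines rational approximation with sparse elimination to compute the mean-field density of a discretized three-dimensional metal in about $N^2$ operations. Gaussian tensor networks likewise exploit low entanglement to speed up free-fermion calculations on lattices \cite{fishman,schuch}. To our knowledge, no bound like Theorem~\ref{thm:main} was known for the signed many-electron wavefunction of a general continuum potential with no gap assumption.

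Several ingredients are borrowed. Writing an overlap with a Fermi sea as a sparse determinant with an extra dimension is the idea behind overlap and domain-wall fermions \cite{nn}, where Chiu \cite{chiu} introduced optimal rational parameters. Geometric shifts go back to alternating-direction iteration \cite{adi}, and the choice of $\mathcal I$ is the maximal-volume principle \cite{maxvol}. Random perturbations are used to separate eigenvalues in \cite{banks}. Local spectral bases appear in \cite{babuska,alb}, and localization of functions of an operator through the wave equation is due to Cheeger, Gromov and Taylor \cite{cgt}. Sampling along a dissection tree has been used for sparse determinantal kernels \cite{poulson} and for planar Clifford circuits \cite{gosset}.

\appendix
\section{Assorted Proofs}
\subsection{Construction of the tree}\label{apx:tree}
\begin{proof}[Proof of Lemma~\ref{lem:tree}]
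Regard $\cells$ as a subset of $\Z^3$. On the torus, use $\{0,\dots,L-1\}^3$ and set aside the $O(M^{2/3})$ edges that wrap around.

Let $X$ have $k\ge16$ cells. Along each axis, take the interval from the $\lceil k/12\rceil$th smallest coordinate to the $\lceil k/12\rceil$th largest. The product of the three intervals contains more than $k/2$ cells of $X$. One of them therefore contains at least $(k/2)^{1/3}\ge2$ integers.

Consider the $\Omega(k^{1/3})$ planar cuts between consecutive integers of that interval. Each leaves at least $k/12$ cells on both sides. There are $O(k)$ edges inside $X$, and each crosses at most four of the cuts. So some cut is crossed by $O(k^{2/3})$ edges, and we split $X$ there. Sets with fewer than $16$ cells are split arbitrarily. The tree has depth $O(\log M)$.

Every edge leaving $X$ was cut when some ancestor $X'$ of $X$ was split. We count the wrap-around edges as cut at an extra ancestor of size $M$. Write accordingly $\partial(X)=\sum_{X'}\partial(X,X')$. This sum has $O(\log M)$ terms, so by H\"older's inequality
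\[
\partial(X)^\omega\le\Ot(1)\sum_{X'}\partial(X,X')^\omega.
\]
Each endpoint of an edge lies in $O(\log M)$ sets of the tree. For fixed $X'$ this gives
\[
\sum_X\partial(X,X')^\omega\le\Big(\sum_X\partial(X,X')\Big)^\omega=\Ot(|X'|^{2\omega/3}).
\]
The sets $X'$ at one depth are disjoint and $2\omega/3\ge1$, so each depth contributes $\Ot(M^{2\omega/3})$. Finally, the tree has fewer than $2M$ sets.
\end{proof}

\subsection{Accuracy of the local basis}\label{apx:basis}
We use finite propagation speed for Schr\"odinger operators: the support of $\cos(t\sqrt h)u$ lies within distance $|t|$ of the support of $u$. For a nonnegative self-adjoint operator this property is equivalent to the Davies--Gaffney estimate \cite[Section 3]{coulhon}. That estimate holds here by the usual exponential-weight argument, because $h\ge0$ and
\[
\langle e^{\xi}u|h|e^{-\xi}u\rangle=\|u\|_h^2-\tfrac12\int|\nabla\xi|^2u^2
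\]
for real $u\in H^1_0(\Lambda)$ and bounded Lipschitz $\xi$.

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
By \eqref{eq:form} and the min--max principle, the $k$th eigenvalue of $h_c$ is at least the $k$th Dirichlet eigenvalue of $-\frac14\nabla^2$ on a cube of side $5$. So at most $Cm^3$ eigenvalues of $h_c$ are $\le(em)^2$.

Put $p(s)=\big(\sin(s/m)/(s/m)\big)^m$. This is the characteristic function of a sum of $m$ independent variables uniform on $[-1/m,1/m]$. Hence $p(s)$ is an average of $\cos(ts)$ over $|t|\le1$. Moreover $|p|\le1$, and
\begin{equation}\label{eq:p}
p(s)\ge\Big(1-\frac{E}{6m^2}\Big)^m\ge\frac12\quad(0\le s\le\sqrt E),\qquad
s|p(s)|\le s\Big(\frac ms\Big)^m\le em\,e^{-m}\quad(s\ge em).
\end{equation}

Let $u\in H_0^1(\Lambda)$ and $|t|\le1$. The function $\cos(t\sqrt h)\chi_cu$ is supported in a compact subset of $c^*$, so it lies in $H_0^1(\Lambda\cap c^*)$. It solves the weak wave equation of $h_c$, and by uniqueness it equals $\cos(t\sqrt{h_c})\chi_cu$. Averaging over $t$ and taking adjoints gives
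\begin{equation}\label{eq:localize}
\chi_c\,p(\sqrt h)\,u=\chi_c\,p(\sqrt{h_c})\,(u|_{c^*})\qquad(u\in L^2(\Lambda)).
\end{equation}

Now let $\psi\in W$. By \eqref{eq:p}, $\psi=p(\sqrt h)u$ for a unique $u\in W$, and $\|u\|\le2\|\psi\|$. Since $\sum_{c\in\cells}\chi_c=1$ on $\Lambda$, equation \eqref{eq:localize} gives
\[
\psi=\sum_{c\in\cells}\chi_c\,p(\sqrt{h_c})\,(u|_{c^*}).
\]
Expand each $p(\sqrt{h_c})(u|_{c^*})$ in the eigenbasis of $h_c$. Let $\Theta\psi$ collect the coefficients with eigenvalue at most $(em)^2$. A point lies in at most $125$ cubes $c^*$, so $|\Theta\psi|^2\le125\|u\|^2$. By \eqref{eq:p}, the part discarded for one cell has $h$-norm at most $em\,e^{-m}\|u\|$. Multiplication by $\chi_c$ is bounded in this norm by \eqref{eq:form}. Summing over the $M$ cells proves the lemma.
\end{proof}

\subsection{Exact sampling}\label{apx:sample}
We use two standard facts \cite{hkpv}. The positions in a Slater determinant form a determinantal process whose kernel is the orthogonal projection onto the span of the orbitals. The points of such a process that fall in a subset form a determinantal process with the restricted kernel.

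\begin{proof}[Proof of Proposition~\ref{prop:tasks}(d)]
For each cell $c$, let the row $e_c(x)$ be an orthonormal basis of the span of the entries of $f$ in $L^2(\Lambda\cap c)$. It has at most $27w$ entries, and $f(x)=e_c(x)B_c$ almost everywhere on $\Lambda\cap c$ for a fixed matrix $B_c$. Enlarge $D$ by unknowns $y_c$ and equations $y_c=B_cv$, all owned by $c$. The kernel of the enlarged matrix is identified with the orbital space $\widetilde W$ of $\Psi$. The orbital belonging to $(v,y)$ equals $e_c(x)y_c$ on $c$.

We reveal the electrons cell by cell, in leaf order. Suppose the visited cells cover a set $\Omega$ and contain exactly the points $x_1,\dots,x_k$. The other electrons then have density proportional to $\Psi(x_1,\dots,x_k,\cdot)^2$ on $(\Lambda\setminus\Omega)^{N-k}$, and almost surely this function is not null. It follows that
\[
W'=\{\psi\in\widetilde W:\psi(x_1)=\dots=\psi(x_k)=0\}
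\]
has dimension $N-k$. Extending a basis of $W'$ to one of $\widetilde W$ makes the Slater matrix block triangular. So $\Psi(x_1,\dots,x_k,\cdot)$ is a multiple of the Slater determinant of $W'$, and restriction to $\Lambda\setminus\Omega$ is injective on $W'$.

Let $D'$ be the enlarged $D$ with one more equation $e_c(x_i)y_c=0$ for each revealed point $x_i\in c$. Let $\Sigma$ be the diagonal matrix with ones on the coordinates $y_c$ of unvisited cells and zeros elsewhere. By the preceding paragraph, $D'$ has full row rank and $\Sigma$ is positive definite on $\ker D'$. Hence
\[
\mathcal T=\begin{pmatrix}\Sigma&D'^T\\D'&0\end{pmatrix}
\]
is invertible. If the columns of $A'$ are a basis of $\ker D'$, the upper left block of $\mathcal T^{-1}$ is $A'(A'^T\Sigma A')^{-1}A'^T$. Here $A'^T\Sigma A'$ is the Gram matrix of the corresponding orbitals on $\Lambda\setminus\Omega$. So the conditional kernel on the next cell $c$ is
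\[
e_c(x)\,\Pi_c\,e_c(x')^T,\qquad\Pi_c=\text{the $(y_c,y_c)$ block of }\mathcal T^{-1}.
\]
One call to the single-cell sampler now draws the points in $c$. There are at most $27w$ of them.

It remains to compute the blocks $\Pi_c$. Give each cell $27w$ spare rows and columns, initially an identity block, to hold its future equations and their transposes. Then $\mathcal T$ has fixed size and is local of width $O(w)$. By Cramer's rule, $(\mathcal T^{-1})_{ij}$ is the determinant ratio obtained by replacing row $j$ with the $i$th unit row. Thus \eqref{eq:ratio} gives every entry of $\Pi_c$. Recording the outcome in $c$ changes only the rows of $y_c$ and the spare rows of $c$, all of which $c$ owns. One traversal in Proposition~\ref{prop:elim}(ii) therefore produces the whole configuration. We finish by labelling its points in a uniformly random order.
\end{proof}

\subsection{Stability under a Jastrow factor}\label{apx:jastrow}
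\begin{proof}[Proof of Proposition~\ref{prop:jastrow}]
Take $\Psi$ from Proposition~\ref{prop:ground}, with $\ep$ to be chosen below. Let $P$ and $\widetilde P$ be the orthogonal projections onto $W$ and onto the orbital space $\widetilde W$ of $\Psi$, and put $P^\perp=1-P$. Both projections have trace $N$, so \eqref{eq:energy} gives
\[
\ep\ge\tr\big[(h-\lambda_N)(\widetilde P-P)\big]
=\tr\big[(h-\lambda_N)P^\perp\widetilde P\big]+\tr\big[(\lambda_N-h)P(1-\widetilde P)\big].
\]
Both terms on the right are nonnegative. On the range of $P^\perp$ we have $h\le(1+E/g)(h-\lambda_N)$. Therefore
\[
\|P^\perp\psi\|_h\le\beta\|\psi\|\quad(\psi\in\widetilde W),\qquad\beta^2=\ep(1+E/g).
\]
If $\beta\le1/2$, then $P:\widetilde W\to W$ has an inverse of norm at most $2$. Put $Q=P^\perp(P|_{\widetilde W})^{-1}P$. Then $\widetilde W=(1+Q)W$ and $\|Q\|_{L^2\to H^1}\le C\beta$. After rescaling one row of $D$, we have
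\[
\Psi=\prod_{j=1}^N(1+Q_j)\,\Psi_0,
\]
where $Q_j$ is $Q$ acting on electron $j$.

Define $\|\Phi\|_J^2=\|e^J\Phi\|^2+\sum_j\|e^J\nabla_j\Phi\|^2$. With the other electrons fixed, $e^J$ varies in $r_j$ by a factor of at most $e^\kappa$. Also $Q_j$ commutes with $\nabla_i$ for $i\ne j$. Hence
\[
\|Q_j\Phi\|_J\le Ce^\kappa\beta\|\Phi\|_J .
\]
In the same way, $\Psi_0=P_j\Psi_0$ and $\|P\|_{L^2\to H^1}\le C$ give $\|\Psi_0\|_J\le Ce^\kappa\sqrt N\,\|e^J\Psi_0\|$. The bound on $\nabla_jJ$ gives $\|e^J\Phi\|_{H^1}\le Ce^\kappa\sqrt N\,\|\Phi\|_J$. Expanding the product, we obtain
\[
\|e^J(\Psi-\Psi_0)\|_{H^1}\le Ce^{2\kappa}N\big((1+Ce^\kappa\beta)^N-1\big)\|e^J\Psi_0\|.
\]
Choose $\ep$ so that $\beta$ is a sufficiently small constant times $\delta e^{-3\kappa}N^{-2}$. The right side is then at most $\delta\|e^J\Psi_0\|$. For this choice $\ell=O(\kappa+\log(M(1+g^{-1})/\delta))$, which gives the stated width.
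\end{proof}

\end{document}
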